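# Unbiased decodability of channel representations under symmetric unimodal noise

Claude

*Autonomous unpublished manuscript*

Channel representations, also known as population codes or soft histograms, summarize noisy measurements by the average responses of shifted copies of one kernel. Many decoders have been designed to reduce the bias caused by the channel grid. We ask for which kernels an unbiased decoder exists at all. A decoder may be any map. It is called unbiased if it recovers the stimulus from the expected channel vector for every symmetric unimodal noise density (with finite mean on the line, non-uniform on the circle). For bell-shaped, compactly supported, mass-preserving kernels, we prove that such a decoder exists on the line only if the centroid is unbiased, and on the circle only if the population vector is unbiased. In particular, no recurrent scheme decodes four or more periodic $\cos^2$ channels of overlap three without bias. We then find the bell-shaped kernels of least overlap that combine unbiased decoding with constant $l_1$- and $l_2$-norms. They are unique and explicit. On the line, the overlap is three and the solution is the three-point kernel of the immersed boundary method. On a circle with at least four channels, the overlap is four. On the line, existence and uniqueness extend to any $k$ constant $l_r$-norms including $l_1$, with overlap $k+1$.

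**Keywords:** channel representations, population codes, decoding, bias, identifiability, Strang–Fix conditions, immersed boundary kernels

## 1. Introduction

We study the existence of unbiased decoders for channel representations. These descriptors (Granlund, 2000; Forssén, 2004) accumulate measurements in overlapping, regularly spaced bins. The orientation histograms of SIFT (Lowe, 2004) and HOG (Dalal and Triggs, 2005) are examples. Decoding should return the value around which the measurements scatter, wherever this value lies relative to the bins.

Felsberg et al. (2015) show that the recurrent readout of Denève et al. (1999) drifts toward a discrete set of values. They derive the $\cos^2$ kernel from constant $l_1$- and $l_2$-norms and minimal overlap, and they decode three channels exactly. For more channels, they propose an inverse diffusion whose flow function is tabulated from Gaussian samples, and they observe no bias in experiments. Their work suggests a prior question: *does the channel vector determine the stimulus when the shape of the noise is unknown?* If it does not, no flow function can be exact, and the kernel has to change.

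The bias of *particular* decoders is well understood. The centroid is exact for band-limited spots (Alexander and Ng, 1991). It is exact for all spots if the kernel reproduces linear functions, which is the condition of Strang and Fix (1973). The same condition underlies dithered quantization (Gray and Stockham, 1993) and the "ideal detector" of Landi (2002). The population vector (Georgopoulos et al., 1986) is similarly matched to cosine tuning (Salinas and Abbott, 1994). For other kernels, the error can be corrected when the noise shape is known (Landi, 2002).

Results that cover *all* decoders mostly concern hard bins and a fixed noise shape (Rásonyi, 2016; Kalavasis et al., 2026). Danisman et al. (2026) note that a histogram does not determine a log-concave density. We know of no characterization of the kernels for which the center of an unknown symmetric unimodal density is identifiable.

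Our contributions are the following.

- On the line, linear reproduction is shown to be necessary for *any* unbiased decoder (Section 2.2).
- On the circle, the population vector is shown to play the same role, with an explicit lower bound on the worst-case bias of every decoder (Section 2.3).
- On the line, all bell-shaped kernels of least overlap with a prescribed finite set of constant norms are classified. Exactly one of them has an unbiased decoder. The kernels of Roma et al. (1999) and Peskin (2002) are special cases (Section 2.4).
- On the circle, the unique bell-shaped kernel of least overlap with constant $l_1$- and $l_2$-norms and an unbiased decoder is constructed for every $n\ge3$ channels (Section 2.5).

All proofs are given in the Supplementary Material at the end of the paper.

## 2. Materials and Methods

### 2.1. Kernels, Noise, and Decoders

The measurement space is the line $\mathbb R$ or the circle $\mathbb R/n\mathbb Z$ with $n\ge3$. Channels are placed at the integers, and $|t|$ denotes the distance from $0$. Identities between measurable functions are meant almost everywhere.

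A *kernel* is an even, bounded, measurable real function $b$ with compact support that is mass preserving: $\sum_j b(t-j)=1$. It is *bell-shaped* if it is continuous, non-increasing in $|t|$, and has minimum $0$. A bell-shaped kernel thus has constant $l_1$-norm. Its *overlap* is the least positive integer $m$ with $b(m/2)=0$. The standard example is

$$b(t)=\tfrac2m\cos^2(\pi t/m)\quad\text{for }|t|\le m/2,\qquad b(t)=0\quad\text{otherwise}.\tag{1}$$

A noise density $p$ is *admissible* if it is even and non-increasing in $|t|$. On the line, we also require $\int|t|\,p(t)\,dt<\infty$. On the circle, we exclude the uniform density. The stimulus $x$ produces the expected channel vector $\mathbf c(x,p)$ with

$$c_j(x,p)=\int b(t-j)\,p(t-x)\,dt.\tag{2}$$

A *decoder* is any map $D$ from channel vectors to the measurement space. It is *unbiased* if

$$D(\mathbf c(x,p))=x\quad\text{for all }x\text{ and all admissible }p.$$

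Bias therefore means the error that remains after averaging infinitely many measurements. No continuity or locality is required of $D$, so windowed decoders, look-up tables, and deterministic recurrent networks are all included.

### 2.2. Decoding on the Line

For $\xi\in\mathbb R$, define

$$W(t)=\sum_j j\,b(t-j),\qquad Z_\xi(t)=\sum_j e^{i\xi j}\,b(t-j).\tag{3}$$

The function $W$ gives the centroid of a single encoded measurement.

**Theorem 2.1.** *(Necessity of the centroid)* Let $b$ be a kernel on the line.

(a) An unbiased decoder exists iff $W(t)=t$. In that case, the centroid $\sum_j jc_j$ is unbiased.

(b) Suppose that $W$ is not the identity, and let $x$ be irrational. There is a smooth admissible density $p$ with exponential tails that has the following property. For every $y$ close enough to $x$, there is a smooth admissible $\tilde p$ with exponential tails such that

$$\mathbf c(y,p)=\mathbf c(x,\tilde p),\qquad \|\tilde p-p\|_1=O(|y-x|).$$

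(c) Suppose in addition that no $Z_\xi$ with $\xi\notin2\pi\mathbb Z$ has the form $\gamma e^{i\omega t}$, where $\gamma\in\mathbb C$ may be zero and $\omega\in\mathbb R$. Then the densities $p$ in (b) are $L^1$-dense among the admissible densities.

The proof constructs a function that no channel responds to, but whose mirror image about $x$ displaces the centroid. Superpositions of such mirror pairs are symmetric about $x$, yet they can imitate a shift of the stimulus in all channels at once.

### 2.3. Decoding on the Circle

Let $\lambda=2\pi/n$, and write $\hat f_k=\int_0^n f(t)\cos(\lambda kt)\,dt$ for even $f$. The *population vector decoder* is $\lambda^{-1}\arg\sum_j c_je^{i\lambda j}$. We assume $\hat b_1>0$, which holds for all bell-shaped kernels. The harmonics that alias onto the first one have relative sizes

$$\varrho_k=\hat b_k/\hat b_1,\qquad k\equiv1\ (\mathrm{mod}\ n),\quad k\ne1.$$

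**Theorem 2.2.** *(Necessity of the population vector)* Let $b$ be a kernel on the circle with $\hat b_1>0$.

(a) For every decoder $D$ and every such $k$,

$$\sup_{x,\,p}\ \lambda\,|D(\mathbf c(x,p))-x|\ \ge\ \tfrac12\arctan\frac{|\varrho_k|}{k^2},\tag{4}$$

where $p$ ranges over the admissible densities. If $\sum|\varrho_k|<1$, the supremum is at most $\arcsin\sum|\varrho_k|$ for the population vector decoder. Hence an unbiased decoder exists iff all $\varrho_k$ vanish, that is, iff

$$\sum_j b(t-j)\,e^{i\lambda j}=\rho\,e^{i\lambda t}\quad\text{for a constant }\rho>0.\tag{5}$$

(b) Suppose that no non-zero residue class modulo $n$ contains exactly one $k$ with $\hat b_k\neq0$. Let $p$ be a positive even $C^2$ density with $p'<0$ on $(0,n/2)$ and $p''(0)<0<p''(n/2)$, and let $x$ be irrational. For every $y$ close enough to $x$, there is an admissible $\tilde p$ with $\mathbf c(y,p)=\mathbf c(x,\tilde p)$ and $\|\tilde p-p\|_{C^2}=O(|y-x|)$.

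All wrapped Gaussians and all non-uniform von Mises densities satisfy the conditions on $p$ in (b).

### 2.4. Minimal Unbiased Kernels on the Line

We now add unbiased decoding to the constancy requirements of Felsberg et al. (2015), and we allow any finite number of norms. Let $P$ be a set of $k$ positive real numbers with $1\in P$. A bell-shaped kernel is *$P$-constant* if $\sum_j b(t-j)^r$ is independent of $t$ for each $r\in P$.

**Theorem 2.3.** *(Unique kernel on the line)* Every $P$-constant kernel on the line has overlap at least $m=k+1$. Exactly one $P$-constant kernel $b_P$ of overlap $m$ has an unbiased decoder. The $P$-constant kernels of overlap $m$ are precisely the functions $b_P\circ V$, where $V$ is continuous, odd, non-decreasing, and $V(t+1)=V(t)+1$.

For $P=\{1,\dots,m-1\}$, the kernel is

$$b_P(t_0+s)=\frac1m\left(1+\cos\frac{2\pi t_0}{m}\sqrt{1-4s^2\sin^2\frac\pi m}-2s\,\sin\frac\pi m\,\sin\frac{2\pi t_0}{m}\right),\tag{6}$$

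where $|s|\le\frac12$ and $t_0=-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2$.

### 2.5. Minimal Unbiased Kernels on the Circle

Condition (5) prescribes a modulus as well as a phase. For $n\geq4$, this requires one more active channel than on the line.

For $n\ge5$, put $\theta=\pi/n$, $\kappa=\cos\theta$, and $\eta=4\kappa^2-1$. Let $d$ be the smaller root of the quadratic equation

$$G(d):=6a^2-4a+\tfrac12-4d^2+2d=0,\qquad a=2\kappa d+\frac1{4(1+\kappa)}.\tag{7}$$

Define the constants

$$\rho=\kappa(1-8d\sin^2\theta),\qquad K=\frac{\rho}{2\kappa},$$
$$A=\tfrac12(1+\eta^2)K(1-4d)-\rho^2,\qquad B=\tfrac14K^2(3\eta+1)(\eta-1).\tag{8}$$

For $|s|\le\frac12$, put

$$\sigma=\frac{\sin\theta s}{\sin\theta},\qquad w=\tfrac12K\sigma^2,\qquad S=\rho\sigma\sqrt{1-\sigma^2\sin^2\theta},\qquad \gamma=\sigma\sqrt{A-B\sigma^2}.\tag{9}$$

**Theorem 2.4.** *(Unique kernel on the circle)* Consider the bell-shaped kernels on the circle that have constant $l_2$-norm and an unbiased decoder. Their least overlap is $3$ for $n=3$ and $4$ for $n\ge4$, and exactly one kernel attains it. For $n=3,4$, this kernel is (1) with $m=n$. For $n\ge5$, it vanishes for $|t|\ge2$ and is given by

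$$b(\tfrac12\mp s)=\tfrac12-d-w\pm\frac{S+\eta\gamma}{1+\eta^2},\qquad b(\tfrac32\mp s)=d+w\pm\frac{\eta S-\gamma}{1+\eta^2}.\tag{10}$$

## 3. Results

We first apply the theorems to kernels in common use and then evaluate the unbiased kernels.

### 3.1. Existing Kernels

**Periodic $\cos^2$ channels.** For (1) with $m=3$,

$$\hat b_k=\frac{\sin\pi\nu}{\pi\nu(1-\nu^2)},\qquad \nu=\frac{3k}{n}.$$

If $n\ge4$, then $\hat b_{1-n}\ne0$, and no unbiased decoder exists. In particular, no flow function makes the scheme of Felsberg et al. (2015) unbiased for all admissible noise. If $3\nmid n$, then $\hat b_k\neq0$ for all $k\not\equiv0$. Theorem 2.2(b) then shows that the ambiguity occurs arbitrarily close to every wrapped Gaussian.

For seven channels, $\varrho_{-6}=-4/165$. The bound (4) is $\frac12\arctan(1/1485)\approx3.4\cdot10^{-4}$ radians, which is compatible with the absence of visible bias in their experiments.

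**$\cos^2$ channels on the line.** For $m=3$ and $|t|\le\frac12$, we have $W(t)=\sin(2\pi t/3)/\sqrt3$. Again, no unbiased decoder exists. Here the ambiguity is confined to special noise, because $Z_{2\pi/3}(t)=\frac12e^{2\pi it/3}$. Indeed, $\sum_jc_je^{2\pi ij/3}$ determines $x$ modulo $3/2$ whenever $\int p(t)\cos(2\pi t/3)\,dt\ne0$. The centroid, whose error is below $0.04$, then selects the correct value. Thus the additional hypothesis in Theorem 2.1(c) cannot be dropped.

**Histograms.** For ordinary bins on the line, $W$ and all $Z_\xi$ with $\xi\notin2\pi\mathbb Z$ are non-constant step functions. The ambiguous noise densities are therefore dense. For linearly interpolated orientation histograms, $\varrho_k=1/k^2$, and both parts of Theorem 2.2 apply.

### 3.2. The Unbiased Kernels

For $m=2$, equation (6) is linear interpolation. For $m=3$, it reads

$$b(t)=\begin{cases}\frac13\big(1+\sqrt{1-3t^2}\big),&|t|\le\frac12,\\[2pt] \frac16\big(5-3|t|-\sqrt{1-3(1-|t|)^2}\big),&\frac12\le|t|\le\frac32.\end{cases}\tag{11}$$

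This is the kernel that Roma et al. (1999) use to couple a fluid to an elastic boundary. For $m=4$, equation (6) is the four-point kernel of Peskin (2002), who notes that it is numerically close to (1).

In that literature, the first-moment condition $W(t)=t$ is a postulate (see also Bao et al., 2016). Here it is forced by the existence of a decoder. The four-point kernel is moreover characterized by a constant $l_3$-norm, in place of Peskin's even–odd condition.

Theorem 2.3 also qualifies Theorem 2.2 of Felsberg et al. (2015). Under the requirements in their main text, the two norms determine the *curve* traced by the channel vector, but they leave its parametrization free. The $\cos^2$ kernel and (11) are two parametrizations of this curve.

On the circle, Theorem 2.4 gives the following rounded values.

| $n$ | $b(0)$ | $b(1/2)$ | $b(1)$ | $b(3/2)$ |
|---|---|---|---|---|
| 4 | 0.5000 | 0.4268 | 0.2500 | 0.0732 |
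| 5 | 0.5528 | 0.4472 | 0.2236 | 0.0528 |
| 7 | 0.5643 | 0.4521 | 0.2178 | 0.0479 |
| 8 | 0.5665 | 0.4530 | 0.2168 | 0.0470 |

For arbitrary measurements $x_l$ with weights $a_l\ge0$, equation (5) yields

$$\Big(\rho^{-1}\sum_jc_je^{i\lambda j},\ \sum_jc_j\Big)=\sum_l a_l\,\big(e^{i\lambda x_l},\,1\big).$$

Felsberg et al. (2015) describe this cone of value, coherence, and evidence for three channels. With the kernels of Theorem 2.4, it is an exactly rotation-equivariant linear readout for every $n\geq3$.

## 4. Discussion

For unknown symmetric unimodal noise, exact unbiasedness is a property of the kernel. If the linear readout is biased, further processing may reduce the bias, but it cannot remove it. The kernels (10) and (11) remove it and keep both norms constant.

Three limitations apply.

1. The negative results depend on the noise class. They do not exclude exact decoders for a parametric family such as the Gaussians. Theorem 2.1(a) also fails if only compactly supported noise is admitted. To see this, let $\chi$ be the indicator of $[-\frac12,\frac12]$ and take $b\propto\chi*(e^t\chi)*(e^{-t}\chi)$. This kernel reproduces $e^{\pm t}$ but not $t$, and $\frac12\log\big(\sum c_je^j/\sum c_je^{-j}\big)$ is exact for such noise.
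2. The two bounds in Theorem 2.2(a) do not match in general. We have not determined the least possible worst-case bias of the $\cos^2$ kernel.
3. The unbiased decoders use all channels. They do not reject outliers as windowed decoders do.

## Supplementary Material

### S1. Proof of Theorem 2.1

For integrable $f$, write $c_j[f]=\int b(t-j)f(t)\,dt$. For a summable sequence $\mathbf u$, write $\mathbf u\star f=\sum_ju_jf(\cdot-j)$. Then

$$\mathbf c[\mathbf u\star f]=\mathbf u*\mathbf c[f],\qquad \sum_jc_j[f]=\int f,\qquad \sum_jjc_j[f]=\int Wf,$$

where the last identity requires $\int|tf|<\infty$. If $W(t)=t$, the centroid is therefore unbiased. The converse follows from (b).

Assume from now on that the odd, 1-periodic function $E(t)=W(t)-t$ is non-zero. Fix an irrational $x$ and write $f^*(t)=f(2x-t)$.

**Step 1: Invisible functions.** Call a real $\psi\in C_c^\infty$ *invisible* if $\mathbf c[\psi]=0$. We claim:

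(I) If $F$ is bounded, $F(t+1)=e^{i\xi}F(t)$, and $F$ and $Z_\xi$ are linearly independent, then $\int F\psi\ne0$ for some invisible $\psi$.

For real $\phi,\chi\in C_c^\infty$, put $\psi=\mathbf c[\phi]\star\chi-\mathbf c[\chi]\star\phi$. This function is invisible because convolution is commutative. (The same cross-relation is used in blind channel identification; see Xu et al., 1995.) Moreover,

$$\int F\psi=\int Z_\xi\phi\int F\chi-\int Z_\xi\chi\int F\phi.$$

If this vanished for all real $\phi,\chi$, it would vanish for all complex ones by bilinearity. Then $F$ and $Z_\xi$ would be dependent. This proves (I).

**Step 2: The mirror image.** For invisible $\psi$, consider the Laurent polynomial $Q_\psi(z)=\sum_jc_j[\psi^*]z^j$. Since $\int\psi=\int W\psi=0$, we have $Q_\psi(1)=0$ and

$$Q_\psi'(1)=\int\big(W(2x-t)+W(t)\big)\psi(t)\,dt=\int F\psi,\qquad F(t)=E(t)-E(t-2x).$$

The $l$-th Fourier coefficient of $F$ is that of $E$ times $1-e^{-4\pi ilx}$. Hence $F$ is not constant, whereas $Z_0=1$. By (I), we can choose and scale $\psi$ such that

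$$Q_\psi(z)=(1-z)H(z),\qquad H(1)=1,\tag{12}$$

where $H(z)=\sum h_jz^j$ is a real Laurent polynomial.

**Step 3: The noise.** For $a>0$, call a smooth even function $p$ *$a$-regular* if there are constants $C,c>0$ with

$$|p(t)|,\,|p'(t)|\le Ce^{-at},\qquad -p'(t)\ge c\min(t,1)\,e^{-at}\qquad(t>0).$$

Such a function decreases to $0$, so it is admissible after normalization. Regularity is stable in the following sense:

(R) If $p$ is $a$-regular and $q$ is smooth and even with $|q|,|q'|,|q''|\le\delta e^{-a|t|}$, then $p+q$ is $a$-regular for all sufficiently small $\delta$.

Indeed, $q'(0)=0$ gives $|q'(t)|\le\delta t$ on $[0,1]$, and the bound on $q'$ covers $t\geq1$.

Let $\check h_j=h_{-j}$, and set

$$p_1=\frac a\pi\,\check{\mathbf h}\star\operatorname{sech}(a\,\cdot),\qquad p=\mathbf h\star p_1.$$

The sequence $\mathbf v=\mathbf h*\check{\mathbf h}$ is finitely supported and even, with sum $1$. Therefore $\sum_jv_j\operatorname{sech}(s-aj)-\operatorname{sech}s$ is even. By the mean value theorem, this difference and its first two derivatives are $O(ae^{-|s|})$ as $a\to0$. Since $\operatorname{sech}$ is $1$-regular, (R) and rescaling show that $p$ is an $a$-regular density for small $a$. Fix such an $a$.

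**Step 4: The ambiguity.** This step uses only that $p=\mathbf h\star p_1$ is an $a$-regular density and that $|p_1|,|p_1'|\le Ce^{-a|t|}$. Constants $C$ below do not depend on $y$.

Let $\delta=|y-x|\le1$ and $f=p_1(\cdot-y)-p_1(\cdot-x)$. Then $|c_j[f]|\le C\delta e^{-a|j|}$ and $\sum_jc_j[f]=0$. Consequently,

$$u_j=\sum_{i\le j}c_i[f]=-\sum_{i>j}c_i[f]$$

satisfies $|u_j|\le C\delta e^{-a|j|}$ and $u_j-u_{j-1}=c_j[f]$. Define

$$q(t)=\sum_ju_j\big(\psi^*(t-j)+\psi(t+j)\big).$$

This function is symmetric about $x$. The terms $\psi(\cdot+j)$ are invisible, so (12) gives

$$\mathbf c[q]=\mathbf u*\mathbf c[\psi^*]=\mathbf h*\mathbf c[f]=\mathbf c(y,p)-\mathbf c(x,p).$$

Summing the components shows that $\int q=0$. Since $\psi$ has compact support, $|q|,|q'|,|q''|\le C\delta e^{-a|t|}$. By (R), $\tilde p=p+q(\cdot+x)$ is an $a$-regular density for small $\delta$. It satisfies $\mathbf c(x,\tilde p)=\mathbf c(y,p)$, which proves (b).

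**Step 5: Density.** The polynomials $Q_\psi$, for invisible $\psi$, form an ideal of the principal ideal domain $\mathbb R[z,z^{-1}]$. Choose $\psi$ such that $Q_\psi$ generates it. By Step 2, the generator has a simple zero at $1$, so we may assume (12).

Since $b$ is even, every invisible $\phi$ satisfies

$$Q_\phi(e^{-i\xi})=\int Z_\xi(t-2x)\,\phi(t)\,dt.$$

Let $\xi\notin2\pi\mathbb Z$. By the hypothesis of (c), the 1-periodic function $e^{-i\xi t}Z_\xi(t)$ has at least two non-zero Fourier coefficients. A shift by the irrational number $2x$ multiplies them by different factors. Hence $Z_\xi(\cdot-2x)$ and $Z_\xi$ are independent. By (I), some $Q_\phi$ is non-zero at $e^{-i\xi}$, and so is the generator.

It follows that $H$ has no zero on the unit circle. The Laurent coefficients $\mathbf h^{-1}$ of $1/H$ are then $O(e^{-2a|j|})$ for some $a>0$. Step 4 now applies to *every* $a$-regular density $p$, with $p_1=\mathbf h^{-1}\star p$.

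These densities are dense. An admissible density is a mixture of centered uniform densities, so it can be approximated in $L^1$ by a smooth, compactly supported admissible one. Mixing the latter with a small multiple of $\operatorname{sech}(at)$ makes it $a$-regular. ∎

### S2. Proof of Theorem 2.2

The function $\sum_jb(t-j)e^{i\lambda\ell j}$ has the Fourier series $\sum_{k\equiv\ell}\hat b_ke^{i\lambda kt}$. Hence (5) is equivalent to the vanishing of all $\varrho_k$. Moreover,

$$C_\ell:=\sum_jc_j(x,p)\,e^{i\lambda\ell j}=\sum_{k\equiv\ell}\hat b_k\,\hat p_k\,e^{i\lambda kx}\tag{13}$$

whenever $p\in C^2$ or $\sum_{k\equiv\ell}|\hat b_k|<\infty$.

**(a)** An admissible $p$ is a mixture of uniform densities on centered arcs, not all of full length. Since $|\sin k\varphi|\le|k|\sin\varphi$ on $[0,\pi]$, we obtain $\hat p_1>0$ and $|\hat p_k|\le\hat p_1$ for $k\neq0$. Thus $C_1=\hat b_1\hat p_1e^{i\lambda x}(1+z)$ with $|z|\le\sum|\varrho_k|$. This gives the upper bound.

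For the lower bound, take a small $\epsilon>0$ and

$$p(t)=\tfrac1n\big(1+\epsilon\cos\lambda t+\epsilon k^{-2}\cos k\lambda t\big).$$

The same sine inequality shows that $p$ is admissible. Choose $x$ with $(k-1)\lambda x=\pi/2$, and let $\zeta=1+i\varrho_k/k^2$. Then

$$c_j(x,p)=\tfrac1n\Big(1+\epsilon\,\hat b_1\operatorname{Re}\big(\zeta e^{i\lambda(x-j)}\big)\Big).$$

The stimulus $x+\lambda^{-1}\arg\zeta$ with the noise $\frac1n(1+\epsilon|\zeta|\cos\lambda t)$ produces the same vector. Every decoder has an angular error of at least $\frac12|\arg\zeta|$ on one of these two inputs.

**(b)** Replacing $x$ by $y$ changes each $C_\ell$ by $O(|y-x|)$. Since $C_0=1$ and $C_{-\ell}=\overline{C_\ell}$, it suffices to imitate this change for $0<\ell\le n/2$. Classes on which $\hat b$ vanishes need no correction.

If $\ell<n/2$, choose distinct $k,k'\equiv\ell$ with $\hat b_k\hat b_{k'}\ne0$. Adding $\alpha\cos k\lambda t+\alpha'\cos k'\lambda t$ to $p$ affects only $C_{\pm\ell}$. It changes $C_\ell$ by

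$$\tfrac n2\big(\alpha\,\hat b_ke^{i\lambda kx}+\alpha'\,\hat b_{k'}e^{i\lambda k'x}\big).$$

As $x$ is irrational, this is an isomorphism from $\mathbb R^2$ to $\mathbb C$. If $\ell=n/2$, then $C_\ell$ is real. A single term $\alpha\cos k\lambda t$ changes it by $n\alpha\hat b_k\cos k\lambda x$, and $\cos k\lambda x\ne0$.

The total correction is an even trigonometric polynomial with mean zero, fixed frequencies, and coefficients $O(|y-x|)$. The conditions on $p$ are open among even $C^2$ densities, so the corrected density is admissible. ∎

### S3. Proof of Theorem 2.3

Call a step function $f$ with bounded support in $[0,\infty)$ *balanced* if $\int f(y)\,y^{r-1}dy=0$ for all $r\in P$. We use two classical facts.

(D) *A non-zero balanced function changes sign at least $k$ times.* Suppose it has $l<k$ sign changes. Some non-trivial combination of $l+1$ of the powers $y^{r-1}$ vanishes at these points. By Descartes' rule of signs, these zeros are simple and there are no other positive zeros. The integral of this combination against $f$ is then non-zero, a contradiction.

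(HR) *For any $k$ integrable real functions on $[0,1]$, some $\pm1$-valued step function with at most $k$ jumps is orthogonal to all of them* (Hobby and Rice, 1965).

The levels in Step 1 are the canonical points of a Chebyshev system (Karlin and Studden, 1966). For $P=\{1,\dots,k\}$, level sets like the one in Step 2 are studied by Kostov (1989).

**Step 1: The values at half-integers.** Let $b$ be $P$-constant with overlap $M$. Put $\tau_i=b(i/2)$ and $I_i=[\tau_i,\tau_{i-1}]$ for $1\le i\le M$. Enumerate the channels as $j_1,j_2,\ldots=0,1,-1,2,-2,\dots$

As $t$ runs from $0$ to $\frac12$, the value $y_i=b(t-j_i)$ traverses $I_i$. It moves downward for odd $i$ and upward for even $i$. All other channels vanish. Equality of the power sums at $t=0$ and $t=\frac12$ says exactly that

$$f=\sum_i(-1)^i\,1_{I_i}$$

is balanced. By (D), $M\ge k+1$. If $M=m=k+1$, then all $I_i$ have positive length.

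Conversely, (HR) and (D) provide levels $\tau_0>\dots>\tau_m=0$ for which $f$ is balanced. They are unique for given $\tau_0$. Indeed, let $\tilde f$ be a second solution, say with $\tilde\tau_1\le\tau_1$. Then $f-\tilde f$ vanishes on $I_1$ and has the sign of $f$ wherever it is non-zero. It has at most $k-1$ sign changes, so it vanishes by (D). Balance is invariant under dilation, and mass preservation fixes the scale.

**Step 2: The channel curve.** Parametrize each $I_i$ affinely by $s_i\in[0,1]$ in its direction of traversal. Let $\Gamma\subset[0,1]^m$ be the compact set on which all sums $\sum_iy_i^r$, $r\in P$, have the same values as at $\mathbf s=\mathbf 0$. It contains $\mathbf 0$ and $\mathbf 1$.

Let $J_i\subset I_i$ be the interval between the starting point and $y_i$. Then $\mathbf s\in\Gamma$ iff $f_{\mathbf s}=\sum_i(-1)^i1_{J_i}$ is balanced.

For distinct $\mathbf s,\mathbf s'\in\Gamma$, the difference $f_{\mathbf s'}-f_{\mathbf s}$ is balanced. On $I_i$, it is zero or has the sign of $(-1)^i(s_i'-s_i)$. Since it has at least $m-1$ sign changes, all $s_i'-s_i$ are non-zero and have a common sign.

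We next show that every $\sigma\in(0,1)$ occurs as $s_1$ on $\Gamma$. For $\epsilon\in[0,1]$, consider on the $k$-dimensional cube $\{s_1=\sigma\}$ the continuous map

$$\Phi_\epsilon(\mathbf s)=\Big(\int g(y)\,y^{r-1}dy\Big)_{r\in P},\qquad g=\epsilon f_{\mathbf s}+(1-\epsilon)\sum_i(-1)^is_i1_{I_i}.$$

If $s_i=0$ for some $i$, then $g$ is non-zero, vanishes on $I_i$, and has at most $k-1$ sign changes. If $s_i=1$, the same holds for $f-g$. By (D), no $\Phi_\epsilon$ vanishes on the boundary of the cube.

The map $\Phi_0$ is affine and vanishes at $(\sigma,\dots,\sigma)$. Its linear part is invertible, again by (D). Hence $\Phi_1$ has Brouwer degree $\pm1$ and has a zero.

Thus $\Gamma$ is the graph of a map $\sigma\mapsto\mathbf s(\sigma)$ on $[0,1]$ whose components increase strictly. This map is continuous because $\Gamma$ is compact.

**Step 3: The parametrization.** Every $P$-constant kernel of overlap $m$ defines a continuous non-decreasing surjection $\sigma:[0,\frac12]\to[0,1]$ by $b(t-j_i)=y_i(\sigma(t))$. Conversely, this formula turns each such surjection into a $P$-constant kernel, because the pieces meet at the levels $\tau_i$.

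Along $\Gamma$, the channels with $j_i\ge1$ increase strictly and the others decrease. The centroid $\sum_ij_iy_i(\sigma)$ is therefore continuous and strictly increasing. By symmetry, it equals $0$ at $\sigma=0$ and $\frac12$ at $\sigma=1$. Exactly one parametrization thus gives $W(t)=t$, and by Theorem 2.1 it defines $b_P$. Every other parametrization gives $b_P\circ V$, where $V$ is the centroid function (3) of that kernel. All $V$ in the statement occur in this way.

**Step 4: The closed form.** The kernel (1) is $\{1,\dots,m-1\}$-constant, since a trigonometric polynomial of degree less than $m$ has constant sum over $m$ equidistant points. For $|u|\le\frac12$, the channels active at $t_0+u$ lie symmetrically about $t_0$. Hence $W(t_0+u)-t_0$ is a multiple of $\sin(2\pi u/m)$. It equals $\frac12$ at $u=\frac12$, so

$$s:=W(t_0+u)-t_0=\frac{\sin(2\pi u/m)}{2\sin(\pi/m)}.$$

Step 3 gives $b_P(t_0+s)=\frac1m\big(1+\cos\frac{2\pi(t_0+u)}m\big)$. The addition formula yields (6). ∎

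### S4. Proof of Theorem 2.4

By Theorem 2.2, an unbiased decoder exists iff (5) holds.

For $n=3$, mass preservation and (5) determine all discrete Fourier coefficients of $(b(t-j))_j$. For $n=4$, the remaining coefficient $\sum_j(-1)^jb(t-j)$ has constant modulus by Parseval's identity. It is real, continuous, and changes sign under $t\mapsto t+1$, so it vanishes. In both cases, $b(t)=\frac1n(1+2\rho\cos\lambda t)$, and $\min b=0$ forces $\rho=\frac12$. This kernel has all the required properties.

Now let $n\ge5$, so that $\eta>1$. We show that exactly one kernel of overlap *at most* four qualifies, and that it has $b(\frac32)>0$.

**Step 1: The constraints.** Let $d=b(\frac32)$ and $a=b(1)$, at first unknown. For $|s|\le\frac12$, the active values are $c_u=b(s-u)$ with $u=-\frac32,-\frac12,\frac12,\frac32$. The requirements are

$$\sum c_u=1,\qquad\sum c_ue^{2i\theta u}=\rho\,e^{2i\theta s},\qquad\sum c_u^2=\text{const}.\tag{14}$$

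By the first equation, we can write

$$c_{\pm1/2}=\tfrac12-d-w\pm\alpha,\qquad c_{\pm3/2}=d+w\pm\beta.$$

Here $w$ is even in $s$, $\alpha$ and $\beta$ are odd, and all three vanish at $s=0$.

The real part of the second equation is $\kappa-8\kappa(d+w)\sin^2\theta=\rho(1-2\sigma^2\sin^2\theta)$. This gives $\rho$ and $w$ as in (8) and (9). Since $\sin3\theta=\eta\sin\theta$, the imaginary part and the third equation become

$$\alpha+\eta\beta=S,\qquad\alpha^2+\beta^2=(1-4d)w-2w^2.\tag{15}$$

Put $\gamma=\eta\alpha-\beta$. Then

$$\alpha=\frac{S+\eta\gamma}{1+\eta^2},\qquad\beta=\frac{\eta S-\gamma}{1+\eta^2}.$$

Using $\rho^2=(\eta+1)K^2$ and $\sin^2\theta=(3-\eta)/4$, the second equation in (15) becomes

$$\gamma^2=\sigma^2(A-B\sigma^2).\tag{16}$$

At $s=\frac12$, the vector $(c_u)$ must be $(0,a,1-2a,a)$. This vector satisfies (14) iff

$$\rho=1-4a\sin^2\theta\qquad\text{and}\qquad 2a^2+(1-2a)^2=2d^2+2(\tfrac12-d)^2.$$

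These two equations are equivalent to (7).

**Step 2: Uniqueness.** The quadratic $G$ has leading coefficient $24\kappa^2-4>0$. We evaluate it at three points.

- At $d=0$, we have $a<\frac16$ and $G=\frac12(1-6a)(1-2a)>0$.
- At $d_1=\frac1{8(1+\kappa)}$, we have $a=\frac14$ and $G=\frac{1-2\kappa^2}{16(1+\kappa)^2}<0$.
- At $d_2=\frac{\kappa}{2(1+\kappa)(4\kappa-1)}$, we have $a=\frac14+\frac{d_2}2$ and $G=-\frac18(1-10d_2)(1-2d_2)\le0$. Indeed, $d_2\le\frac1{10}$ is equivalent to $4\kappa^2-2\kappa-1\ge0$, that is, to $n\ge5$.

So the smaller root lies in $(0,d_1)$ and has $a<\frac14$, and the larger root is at least $d_2$.

Monotonicity of $b$ requires $b(0)-b(\frac12)=\frac12-2a+d\ge0$, which means $d\le d_2$. If $d=d_2$, then $b$ is constant on $[0,\frac12]$, and $\alpha=w$ for $s\ge0$. Inserting $\beta=(S-w)/\eta$ into (15) then expresses $wS$ as a polynomial in $\sigma^2$. This is impossible, since $wS$ is a non-zero odd analytic function of $\sigma$. Hence $d<d_2$, and $d$ is the smaller root. In particular, $d>0$.

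Let $\sigma_1$ be the value of $\sigma$ at $s=\frac12$. There,

$$\gamma=\tfrac12\big(\eta(1-3a)-a\big)>0.$$

By (16) and $B>0$, it follows that $A-B\sigma^2>0$ for $|\sigma|\le\sigma_1$. Continuity and oddness now force $\gamma=\sigma\sqrt{A-B\sigma^2}$. This gives (10).

**Step 3: Existence.** Let $d$ be the smaller root. Then $\rho=1-4a\sin^2\theta>0$, and $(0,a,1-2a,a)$ solves (14) at $s=\frac12$ with $\gamma>0$. As above, (10) is therefore real-valued and takes these values at $s=\frac12$. Its pieces join continuously, $b(2)=0$, and (14) holds for all $s$.

It remains to prove monotonicity. Let primes denote derivatives in $\sigma$. Since $w'=K\sigma\ge0$ on $[0,\sigma_1]$, it suffices to show that $\alpha'\ge w'$ and $\beta'\ge w'$ there.

Differentiating (14) gives linear equations for the tangent vector, which determine $w'$, $\alpha'+\eta\beta'$, and $\gamma\gamma'$. At $\sigma_1$, they have a unique solution because $\gamma\ne0$. A suitable multiple of $(0,-1,0,1)$ solves them: this vector has sum zero, it is orthogonal to $(0,a,1-2a,a)$, and $e^{3i\theta}-e^{-i\theta}$ is a non-zero real multiple of $ie^{i\theta}$. Hence

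$$\alpha'=\beta'=w'\quad\text{at }\sigma_1.\tag{17}$$

Put $R=\sqrt{A-B\sigma^2}$ and $y=B\sigma/R$. Then

$$\gamma'=R-y\sigma,\qquad\gamma''=-y\,(3+y\sigma/R).$$

Both $y$ and $y\sigma/R$ increase on $[0,\sigma_1]$. At $\sigma_1$, equation (17) gives $R-y\sigma=(\eta-1)K\sigma$. There, $y\sigma/R\le1$ and

$$y\big(y+(\eta-1)K\big)=B<\tfrac14K^2\eta(3\eta-2).$$

The right-hand side is the value of the left-hand side at $y=\eta K/2$, so $y<\eta K/2$. On all of $[0,\sigma_1]$, we conclude that

$$0\le-\gamma''\le2\eta K\le(1+\eta^2)K.$$

Also $S''\le0$, because $S$ has the same form as $\gamma$. Thus $\alpha''\le0$ and $\beta''\le K=w''$. The functions $\alpha'-w'$ and $\beta'-w'$ are therefore non-increasing. They vanish at $\sigma_1$ by (17), so they are non-negative on $[0,\sigma_1]$. Hence $b$ decreases to $b(2)=0$ and is bell-shaped. ∎
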